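# Independence, Exclusion, and Exact Closure for Two Interacting Spreading Processes on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single epidemic on a large random network is described exactly by a few ordinary differential equations. We determine when the same holds for two susceptible–infected processes in which carrying one infection changes the rate of catching the other. On random regular graphs of degree at least three, with independently placed seeds, we classify all choices of the four transmission rates. An exact finite closure exists if the processes are independent or mutually exclusive. For every other choice of rates, and almost all seed densities, at least one prevalence curve satisfies no algebraic differential equation. No finite system built from elementary functions can then generate the curves, whatever its variables. The negative result also holds on Erdős–Rényi graphs of mean degree at least two and, for a generic time step, has a discrete-time counterpart on regular graphs. It shows that irreversible dynamics need not close, contrary to a recent claim.

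## I. INTRODUCTION

Infections often spread together. HIV raises the risk of tuberculosis, hepatitis D requires hepatitis B, and rival strains can give partial protection against one another. Forecasting and controlling such systems starts from equations for their dynamics, and the most useful equations close on finitely many variables.

For one process without reinfection, such equations are known. Edge-based models [2, 3], message passing [4] and pair closures [5] are exact on trees or in the limit of large random graphs; see also [6]. Miller [7] extended the edge-based equations to two diseases with complete cross-immunity. For partial immunity and cooperation, the literature offers finite systems used as approximations [8, 9] and analyses of the final state [10, 11].

Sun, Saad and Lokhov [1] sought exact dynamic message-passing (DMP) equations for two interacting processes, following the method of [12]. Their collaborative equations involve two activation times. For optimization, they replaced these by approximate equations with one time argument. This leaves a basic question: would a better choice of variables make such equations exact?

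Cocomello, Davydov and Ramanan [13] stated a theorem that would answer yes, for all dynamics with finitely many statuses and no repeated status, on random graphs of bounded degree. In the other direction, Kiss, Kenah and Rempała [14] determined when one particular closure is exact for a single epidemic. Excluding all choices of variables requires a property of the epidemic curves themselves.

*Our main result is that, on random regular graphs, independence and mutual exclusion are the only interactions with an exact finite closure for almost all seed densities.* No genericity is assumed for the rates. The result covers arbitrarily weak cooperation, partial cross-immunity, hepatitis-D-like dependence and one-sided exclusion. In particular, the theorem of [13] cannot hold as stated.

*The proof rests on an arithmetic obstruction.* We expand the curves in the seed densities. A closure would confine the exponents of this expansion to a finitely generated group, and its leading amplitudes to a finitely generated field. Every other interaction violates one of these conditions. The conditions descend from results of Ostrowski [15] and of Ritt and Gourin [16].

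Section II gives the model and its exact equations, and Section III states the classification. Section IV derives the finiteness conditions. Sections V and VI show that they fail, and Section VII gives a summary. Longer derivations are in the appendices.

## II. MODEL AND DYNAMIC MESSAGE-PASSING EQUATIONS

### A. Two interacting processes

We use the continuous-time form of the model of [1]. Each node has status $S$, $A$, $B$ or $AB$.

- A node carrying $A$ transmits it to each neighbor of status $S$ at rate $a>0$, and to each neighbor of status $B$ at rate $a'\ge0$.
- A node carrying $B$ transmits it to each neighbor of status $S$ at rate $b>0$, and to each neighbor of status $A$ at rate $b'\ge0$.

These rates correspond to $\alpha^A,\alpha^{AB},\alpha^B,\alpha^{BA}$ in [1]. Initially each node carries $A$ with probability $\delta$ and $B$ with probability $\epsilon$, all independently. Put $p_S=(1-\delta)(1-\epsilon)$, $p_A=\delta(1-\epsilon)$ and $p_B=(1-\delta)\epsilon$.

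We consider two ensembles, with a parameter $n\ge2$. Their degree and excess-degree generating functions are denoted by $\psi$ and $g$.

- Random regular graphs of degree $n+1$ have $\psi(z)=z^{n+1}$ and $g(z)=z^n$.
- Erdős–Rényi graphs of mean degree $n$ have $\psi(z)=g(z)=e^{n(z-1)}$.

In both, $g'(1)=n$ and $g''(1)>0$. The Taylor coefficients of $g$ at $1$ are nonnegative, and those of $g'$ are at most $n$ times the corresponding ones of $g$.

Let $P_S(t)$, $P_A(t)$ and $P_B(t)$ be the limiting fractions of nodes that are susceptible, carry $A$, and carry $B$. They equal the corresponding probabilities at the root of the limiting Galton–Watson tree [17]. They are analytic on $[0,\infty)$, and their Taylor coefficients at $0$ are polynomials in $\delta,\epsilon$ over
$$\mathbb K_0=\mathbb Q(a,b,a',b',n)$$
(Appendix A).

### B. Two-time messages

Let $k$ be a child of a node $i$. Impose on $i$ the status $S$ before time $s$ and the status $A$ on $[s,t]$, and let the branch of $k$ evolve under this trajectory. Write $A_k$ and $B_k$ for the indicators that $k$ carries each infection. Define
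$$W=\exp\Big(-\int_0^s(aA_k+bB_k)-b'\int_s^tB_k\Big)$$
and, for $0\le s\le t$, the messages
$$\begin{aligned}u&=\mathbb E[W],& h&=a\,\mathbb E[WA_k(s)(1-B_k(t))],\\ v&=a\,\mathbb E[WA_k(s)],& r&=\mathbb E[W(1-A_k(s))(1-B_k(t))].\end{aligned}$$
A bar denotes exchange of the two processes. Put
$$\theta(t)=u(t,t)=\bar u(t,t),\qquad D(t)=v(t,t),\qquad N(t)=h(t,t).$$
Appendix A derives the following equations, which also hold with the processes exchanged:
$$(\partial_t+b')u=b'(h/a+r),\qquad(\partial_t+b')v=b'h,\tag{1}$$
$$(\partial_s+a)h=ap_Sg'(u)v,\qquad h(0,t)=ap_Ag(u(0,t)),\tag{2}$$
$$(a-\partial_s)r=p_S[ag(u)+g'(u)v],\qquad r(t,t)=p_Sg(\theta),\tag{3}$$
$$\dot\theta=-D-\bar D,\qquad\theta(0)=1,\qquad\theta-p_Sg(\theta)=D/a+\bar N/b.\tag{4}$$
The marginals are given by $P_S=p_S\psi(\theta)$ and
$$J:=1-P_S-P_B=p_A\psi(u(0,t))+p_S\int_0^t\psi'(u)v\,ds.\tag{5}$$

Unlike the simplified equations of [1, Fact 2], these retain the effect of $i$ on its branch. This effect matters: by passing $A$ to $k$, node $i$ changes the rate at which $k$ catches $B$ and sends it back.

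### C. Mutually exclusive and independent processes

If $a'=0$, the messages $\bar u,\bar v,\bar h$ do not depend on $t$, and
$$\dot{\bar N}=-b\bar N+bp_Sg'(\theta)\bar D.\tag{6}$$
If also $b'=0$, the same holds for the unbarred messages, and $\dot J=p_S\psi'(\theta)D$. Together with (4), this is a finite system, essentially that of [7].

If $(a',b')=(a,b)$, each process is an ordinary susceptible–infected process. Then $P_A=1-(1-\delta)\psi(\theta_A)$ with $\dot\theta_A=-a\theta_A+a(1-\delta)g(\theta_A)$, and likewise for $B$. On the regular tree, $P_S=(1-P_A)(1-P_B)$.

## III. CLASSIFICATION OF EXACT CLOSURES

A *finite closure* is a finite system $\dot X=F(t,X)$ together with formulas expressing the curves through $t$ and $X$. All functions involved are built from rational operations, roots, exponentials and logarithms, and are analytic along the solution on some time interval. The dimension, coefficients and initial values may depend arbitrarily on the parameters. This includes the usual pair, motif, effective-degree and edge-based systems of finite size. Some restriction on the functions is needed, since any curve is a function of the solution of $\dot X=1$.

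A function $y$ is *differentially algebraic* (D-algebraic) if $Q(t,y,\dot y,\dots,y^{(m)})=0$ for some nonzero complex polynomial $Q$. Equivalently, its derivatives generate a field of finite transcendence degree, so $t$ can be eliminated from $Q$. Every curve generated by a finite closure is D-algebraic.

**Theorem 1.** *Consider either ensemble of Section II A, with $a,b>0$, $a',b'\ge0$ and $n\ge2$.*

*(i) If $(a',b')=(0,0)$, or if $(a',b')=(a,b)$ and the graph is regular, then $P_S,P_A,P_B$ have a finite closure for all seed densities.*

*(ii) If $(a',b')\notin\{(0,0),(a,b)\}$ and $\delta,\epsilon$ are algebraically independent over $\mathbb K_0$, then at least one of $P_S,P_A,P_B$ is not D-algebraic.*

The seed densities excluded in (ii) lie on countably many curves, so they have measure zero. Part (i) was shown in Section II C. For part (ii), up to exchanging the processes, there are two cases:
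$$b'\notin\{0,b\}\quad\text{(Section V)},\qquad\qquad(a',b')=(0,b)\quad\text{(Section VI)}.$$

The obstruction passes to related models, as Appendix F shows.

**Corollary 2.** *Let $(a',b')\notin\{(0,0),(a,b)\}$.*

*(i) Take the discrete-time collaborative model of [1] on random regular graphs of degree at least three, with transmission probabilities $\beta a,\beta b,\beta a',\beta b'$. If $\beta,\delta,\epsilon$ are algebraically independent over $\mathbb K_0$, then one of the three prevalence sequences satisfies no algebraic recurrence. In particular, no rational map in finitely many variables generates them.*

*(ii) Take a finite-state Markov model on either ensemble, with node and edge transitions and independent, identically distributed initial statuses. Suppose that its rates and initial probabilities are polynomials over $\mathbb K_0$ in $\delta,\epsilon$ and further parameters $\gamma$, and that it reduces to our model at $\gamma=0$. If $\gamma,\delta,\epsilon$ are algebraically independent over $\mathbb K_0$, then one of the three corresponding curves is not D-algebraic.*

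For example, $\gamma$ may consist of recovery rates or the seed densities of further processes.

**Relation to Ref. [13].** On regular trees, our model satisfies Assumptions A–D of [13]. Theorem 2.8 there would give it a rational closure, contradicting Theorem 1(ii). The argument of [13] uses a second-order Markov field property of the configuration at a fixed time. That property can fail, as a direct calculation shows.

Take one process of rate $1$ on $\mathbb Z$. To first order in the seed density $\epsilon$, and then to leading order in $t$, four consecutive sites show $SIIS$, $SIII$ and $IIII$ with probabilities $2\epsilon t$, $2\epsilon t^2$ and $\frac43\epsilon t^3$. Conditional independence of the outer sites, given the inner two, would require $2\cdot\frac43=2^2$.

## IV. FINITENESS CONDITIONS IMPOSED BY A CLOSURE

### A. Response to a rare process

Suppose that all three curves are D-algebraic at one algebraically independent pair $(\delta,\epsilon)$. An equation with a prescribed finite set of monomials exists exactly when certain minors, formed from Taylor coefficients, vanish. These minors are polynomials in $\delta,\epsilon$ over $\mathbb K_0$, so they vanish identically. The curves are therefore D-algebraic in $t$ over $\mathbb C(\delta,\epsilon)$.

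The same then holds for $J$, for $\theta$, and for
$$Z:=D-\frac baN=-\dot\theta-b[\theta-p_Sg(\theta)].\tag{7}$$
Both $J$ and $Z$ vanish at $\delta=0$, so we may divide them by $\delta$. Setting $\delta=0$ preserves D-algebraicity, because we can first remove any common power of $\delta$ from the equation. Hence *the parts of $J$ and $Z$ linear in $\delta$ are D-algebraic over $\mathbb C(\epsilon)$.*

From now on, $v,h,D,N,Z,J$ denote the parts linear in $\delta$, while $\theta,u,r$ denote the *background* at $\delta=0$. A subscript $l$ selects the coefficient of $\epsilon^l$. Put
$$\lambda=b(n-1),\qquad\mu=a(n-1),\qquad\kappa=(1-\epsilon)g'(u).$$
Then
$$(\partial_t+b')v=b'h,\qquad(\partial_s+a)h=a\kappa v,\qquad h(0,t)=a(1-\epsilon)g(u(0,t)).\tag{8}$$
At $\epsilon=0$ only process $A$ is present, so $\kappa_0=n$ and $v_0=h_0=ae^{\mu s}$.

We often use the coordinates $s$ and $x=t-s$. In them, $\partial_t$ becomes $\partial_x$, and $\partial_s$ becomes $\partial_s-\partial_x$.

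The Laplace transform of a power series is $\hat f(\Lambda)=\sum_m f^{(m)}(0)\Lambda^{-m-1}$. For $f(s,x)$, we write $\hat f(\Lambda,x)$ for the transform in $s$, and $\tilde f(\Lambda,\xi)$ for the transform in both variables. Call a series *tame* if its full transform is an algebraic function. Tame series are entire of exponential type.

**Fact 3 (Appendix C).** *All $v_l,h_l,Z_l,J_l$ are tame.*

### B. Exponents and amplitudes

**Fact 4 (Appendix B).** *Let $\sum_l\epsilon^ly_l(t)$ be D-algebraic over $\mathbb C(\epsilon)$.*

*(a) If all $y_l$ are tame, one finitely generated subgroup of $(\mathbb C,+)$ contains the singular points of all branches of all $\hat y_l$.*

*(b) If $y_l=d_le^{(\mu+l\lambda)t}$ with $\lambda\ne0$, the numbers $d_l$ lie in a finitely generated field.*

To disprove finite generation, we use the embedding theorem of Cassels [18].

**Fact 5.** *Let $\mathbb K$ be a finitely generated extension of $\mathbb Q$, and fix finitely many nonzero elements of $\mathbb K$. For infinitely many primes $p$, there is an embedding $\mathbb K\to\mathbb Q_p$ that sends these elements to units of $\mathbb Z_p$.*

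## V. COLLABORATION AND PARTIAL COMPETITION

Assume $b'\notin\{0,b\}$. The feedback described in Section II B creates a wave in the background message $u$. Each harmonic of this wave produces a new exponent in the response.

### A. The background wave

Let $\omega>b'$ be the solution of
$$(\omega-b')(\omega+\lambda-a)=nab'.$$

**Fact 6 (Appendix D).** *Each $u_j$ is a finite linear combination of monomials $s^ix^{i'}e^{m\lambda s+\tau x}$, with $0\le m\le j$ and real $\tau\ge-j\omega$. The terms with $\tau=-j\omega$ sum to $U_j(Ce^{\lambda s-\omega x})^j$. Here $C\ne0$, $U_0=U_1=1$, and all $U_j>0$.*

Call the terms with $\tau=-j\omega$ *extremal*. Put $U(z)=\sum_jU_jz^j$, and let $F_j$ and $H_j$ be the coefficients of $z^j$ in $g(U)$ and $g'(U)$. The properties of $g$ give $F_j>0$ and $0\le H_j\le nF_j$.

### B. A new pole at every order

Transforming (8) in $s$ gives
$$\big[(\Lambda+a-\partial_x)(\partial_x+b')-nab'\big]\hat v_l=b'h_l(0,x)+ab'\sum_{j=1}^l\widehat{\kappa_jv_{l-j}}.\tag{9}$$
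The extremal terms force a component $C^lX_l(\Lambda)e^{-l\omega x}$ of $\hat v_l$. Its coefficient is the rational function defined by $X_0=a/(\Lambda-\mu)$ and
$$\big[(\Lambda+a+l\omega)(b'-l\omega)-nab'\big]X_l(\Lambda)=ab'\Big[F_l+\sum_{j=1}^lH_jX_{l-j}(\Lambda-j\lambda)\Big].\tag{10}$$

**Fact 7.** *For every $l\ge1$, $X_l$ has a pole at*
$$\Gamma_l=-l\omega-a-\frac{nab'}{l\omega-b'}.\tag{11}$$

*Proof.* Put $Y_l(\rho)=X_l(-l\omega-\rho)$ and $\rho_l=a+nab'/(l\omega-b')$. The numbers $\rho_l$ decrease to $a$, and $\rho_1=\omega+\lambda$. Equation (10) becomes
$$(l\omega-b')(\rho-\rho_l)Y_l(\rho)=ab'\Big[F_l-\frac{aH_l}{\rho+l\rho_1+\mu}+\sum_{j=1}^{l-1}H_jY_{l-j}(\rho+j\rho_1)\Big].$$
We show by induction that the bracket is finite and positive for $\rho\ge a$. Its first two terms have a positive sum, because $\rho+l\rho_1+\mu>na$ and $H_l\le nF_l$. In the remaining terms, $\rho+j\rho_1>\rho_{l-j}$, so $Y_{l-j}$ is finite and positive by induction. Hence $Y_l$ has a pole at $\rho_l$. ∎

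It remains to see these poles in the prevalences. The curve $Z$ measures $D-bN/a$. Modulo lower orders, $J$ determines $D-b'N/a$. Since $b'\ne b$, together they determine the initial data of (9). Appendix D turns this observation into the following statement.

**Fact 8.** *Let $G$ be a subgroup of $\mathbb C$ containing $\lambda$ and all singular points of all branches of the $\hat Z_j$ and $\hat J_j$. Then $\Gamma_l\in G$ for all large $l$.*

### C. Proof of Theorem 1(ii) in this case

By Facts 3 and 4(a), the group $G$ can be chosen finitely generated. Apply Fact 5 to the field generated by $G$ and $a,b',n,\omega$, making these four numbers and the nonzero generators of $G$ units. Then $G\subset\mathbb Z_p$.

Choose a large integer $l\equiv b'/\omega\pmod p$. The denominator in (11) is nonzero and divisible by $p$, while the numerator is a unit. So $\Gamma_l\notin\mathbb Z_p$, contradicting Fact 8. ∎

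## VI. ONE-SIDED EXCLUSION

Assume $a'=0$ and $b'=b$. Now $B$ spreads freely and blocks $A$. The background is $u=\theta(t)$, so the wave of Section V is absent. The obstruction lies in the amplitudes instead.

Differentiate the last identity of (4), and use (6) and the barred form of (4). To first order in $\delta$, this gives
$$\dot D=a(\kappa-1)D-b(D-N)=(a\kappa-b)D-aZ.\tag{12}$$
Thus $D$ is D-algebraic over $\mathbb C(\epsilon)$. By (8), Eq. (12) is equivalent to the boundary condition
$$(\partial_s+a-a\kappa)v=0\quad\text{on }s=t.\tag{13}$$

### A. The small-seed solution

Put $z=-\epsilon e^{\lambda t}/(n-1)$. At each order in $\epsilon$, keep only the fastest-growing term of $\theta$. The result is the series $\Theta(z)=1+z+\cdots$ determined by
$$(n-1)z\Theta'=g(\Theta)-\Theta.$$
Its coefficients are nonnegative. So are those of $\kappa^\infty=g'(\Theta)=n+g''(1)z+\cdots$.

Let $\sigma_0=\mu$. For $j\ge1$, let $\sigma_j$ be the larger root of
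$$(\sigma+a)(\mu+j\lambda+b-\sigma)=nab.\tag{14}$$
At $\sigma=\mu$, the left side exceeds $nab$. Hence $\sigma_j>\mu$, and the other root is smaller than $\mu$. The $\sigma_j$ are distinct, since (14) determines $j$ from $\sigma$.

Define $E_j(z)=\sum_iE_{j,i}z^i$ by
$$(n-1)zE_j'=\frac a{\sigma_j+a}(\kappa^\infty-n)E_j,\qquad E_j(0)=1.$$
Then $E_{j,i}\ge0$ and $E_{j,1}>0$. Consider
$$v^\infty=e^{\mu s}\sum_{j\ge0}c_j\,e^{(\mu-\sigma_j)(t-s)}z^jE_j(z),\qquad c_0=a.\tag{15}$$
Let $h^\infty$ be the same sum with the $j$th term multiplied by $a\kappa^\infty/(\sigma_j+a)$. Substitution shows that this pair solves the two differential equations in (8), with $\kappa^\infty$ in place of $\kappa$. Condition (13) becomes
$$\sum_{j,i\ge0}c_jE_{j,i}\big[(\sigma_j-\mu)-(\sigma_j+a)(n-1)i\big]z^{i+j}=0.$$
Since $n\ge2$, the bracket is negative for $i\ge1$. For $i=0$ and $j\ge1$, it is positive. The condition therefore determines the $c_j$ recursively, and *every $c_j$ is positive*.

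**Fact 9 (Appendix E).** *If $D$ is D-algebraic over $\mathbb C(\epsilon)$, so is $v^\infty(t,t)$.*

### B. Proof of Theorem 1(ii) in this case

The coefficient of $\epsilon^l$ in (15) is $e^{\mu s+l\lambda t}w_l(t-s)$, where
$$w_l(x)=(1-n)^{-l}\sum_{j\le l}c_jE_{j,l-j}\,e^{(\mu-\sigma_j)x}.$$
By Facts 9 and 4(b), all $w_l(0)$ lie in a finitely generated field $\mathbb K\supset\mathbb K_0$. Condition (13) puts $w_l'(0)$ in $\mathbb K$ as well.

The equation $(\partial_s+a)(\partial_t+b)v^\infty=ab\kappa^\infty v^\infty$ gives a second-order equation for $w_l$. It has coefficients in $\mathbb K_0$ and is forced by $w_0,\dots,w_{l-1}$. By induction, all Taylor coefficients of $w_l$ lie in $\mathbb K$. The rational function $\hat w_l$ is therefore defined over $\mathbb K$.

For $l\ge1$, it has a pole at $\mu-\sigma_l$, because $c_l\ne0$. It has no positive pole, so it has none at $\mu$ minus the other root of (14). The two roots are thus not conjugate over $\mathbb K$, and the discriminant
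$$(na+b+l\lambda)^2-4nab$$
is a square in $\mathbb K$ for every $l\ge1$.

By Fact 5, embed $\mathbb K$ in $\mathbb Q_p$ with $p$ odd and $a,b,n,\lambda$ units. Then $na+b+l\lambda$ takes every residue modulo $p$. For $c\not\equiv0$, the Legendre symbols of $X^2-c$ sum to $-1$ over $X\in\mathbb F_p$. Some discriminant is therefore a quadratic nonresidue, a contradiction. This completes the proof of Theorem 1. ∎

## VII. SUMMARY AND FUTURE WORK

On random regular graphs of degree at least three, two susceptible–infected processes have an exact finite closure for almost all seed densities if and only if they are independent or mutually exclusive. For all other rates, the two-time equations (1)–(4) remain exact, but no finite closure can replace them. The result concerns exactness and does not limit the accuracy of approximate equations.

Several questions remain. We do not treat individual algebraically dependent seed densities, such as rational ones. We do not show that each curve separately fails to be D-algebraic. On Erdős–Rényi graphs, non-interacting processes are correlated through the degrees, and we leave their joint prevalence undecided. For three or more processes, Corollary 2 gives an obstruction but not a full classification.

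## APPENDIX A: EXACT EQUATIONS AND REGULARITY

**Regularity.** The generator $\mathcal L$ is a sum of bounded edge terms, each of which annihilates functions not depending on its endpoints. For a function $f$ of the root, $\mathcal L^mf$ is thus a sum over sequences of $m$ edges, each touching the root or an earlier edge. In both ensembles, the expected number of such sequences is at most $(n+2)^mm!$.

The $m$th time derivative of $\mathbb Ef$ is therefore bounded by $M^mm!$ for some $M$, uniformly in $t$. This proves analyticity. At $t=0$ the derivative is $\mathbb E[\mathcal L^mf]$, a polynomial in $\delta,\epsilon$ over $\mathbb K_0$.

**Equations.** On a tree, the density of a node's trajectory is found by imposing that trajectory on its branches, which then evolve independently. One averages the product of the jump rates and the survival factor [12]. Since rates add over neighbors, this average factorizes.

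Apply this to $k$. The density for catching $A$ from a child at time $\sigma$ and avoiding $B$ until $t$ is $p_S[g'(u)v](\sigma,t)$. For $\sigma>s$, the parent contributes a survival factor $e^{-a(\sigma-s)}$ and a further infection density $ap_Sg(u(\sigma,t))$. On the event defining $h$, we have $W=e^{-a(s-\sigma)}$. On the event defining $r$, we have $W=1$. Hence
$$h=ae^{-as}p_Ag(u(0,t))+a\int_0^se^{-a(s-\sigma)}p_S[g'(u)v](\sigma,t)\,d\sigma,$$
$$r=e^{-a(t-s)}p_Sg(\theta(t))+\int_s^te^{-a(\sigma-s)}p_S[ag(u)+g'(u)v](\sigma,t)\,d\sigma.$$
These are (2) and (3). Equation (1) follows from $\partial_tW=-b'B_k(t)W$. The last identity in (4) splits $\theta$ according to whether $k$ is susceptible, carries $A$, or carries only $B$. The formula for $\dot\theta$ follows by differentiating $W$ on the diagonal. The same factorization at the root gives $P_S$ and (5).

In integrated form, the equations determine the terms of each degree in $(s,t)$ from lower degrees, in the order $\theta,u,r,h,D,v$. They have a unique formal solution, and iterating the integral equations shows that it is the expansion of the messages. We work with this formal solution.

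## APPENDIX B: PROOF OF FACT 4

**A fixed linear operator.** We start with a classical recursion, going back to Hurwitz; see [19]. Let $Y=\sum_l\epsilon^ly_l$, and choose an equation $Q(\epsilon;Y,\dot Y,\dots)=0$ of least total degree in the derivatives. Then some partial derivative $Q_i=\partial Q/\partial Y^{(i)}$ is nonzero at $Y$.

Let $\nu$ be the least order in $\epsilon$ of these partial derivatives, and put
$$L=\sum_i\big([\epsilon^\nu]Q_i(Y)\big)\partial_t^i\ne0.$$
Its coefficients are differential polynomials in $y_0,\dots,y_\nu$. For $l>\nu$, the coefficient of $\epsilon^{l+\nu}$ in the equation gives
$$Ly_l=-[\epsilon^{l+\nu}]\,Q\Big(\epsilon;\sum_{j<l}\epsilon^jy_j,\dots\Big).\tag{B1}$$

**Part (b).** The operator $L$ annihilates only finitely many of the functions $e^{(\mu+l\lambda)t}$. Let $\mathbb K$ be generated by the corresponding $d_l$, by $d_0,\dots,d_\nu,\mu,\lambda$, and by the coefficients of $Q$. Comparing Taylor coefficients in (B1) shows inductively that every $d_l\in\mathbb K$.

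**Part (a).** Algebraic series have polynomially recursive coefficients. So each $y_l$ has a minimal linear differential operator $M_l$ over $\mathbb C(t)$.

We use the formal theory at infinity [20, Ch. 3]. There is a differential domain $\mathcal U$, whose fraction field has constants $\mathbb C$, containing a full set of solutions of every such operator. It is spanned by expressions $e^{q(t)}t^\rho(\log t)^i$ times Puiseux series in $1/t$, where $q$ is a polynomial in a root of $t$. Grade $\mathcal U$ by the coefficient of $t$ in $q$. Multiplication adds grades, and differentiation preserves them. Let $\mathcal S_l$ be the finite set of grades occurring in solutions of $M_l$.

*Step 1: the singular points of $\hat y_l$ lie in $\mathcal S_l$.* Clear denominators and write $M_l=\sum_{i\le I}t^im_i(\partial_t)$ with $m_I\ne0$. The transform $\hat y_l$ satisfies a linear equation with polynomial coefficients, polynomial right side, and leading coefficient $\pm m_I(\Lambda)$. Its singular points are thus roots of $m_I$.

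If $m_I(c)=0$, the zeroth-order coefficient of $e^{-ct}M_le^{ct}$ has degree less than $I$. By the Newton polygon, this operator has a formal solution with $q=o(t)$. Hence $c\in\mathcal S_l$.

*Step 2: one embedding displays all the grades.* Fix $l_*$. Form the Picard–Vessiot field of $M_0,\dots,M_{l_*}$ over the algebraic closure of $\mathbb C(t)$, containing the $y_l$. Its Galois group $\mathcal G$ is connected, and the field has an embedding $\iota$ into the fraction field of $\mathcal U$ [20, Ch. 1].

Since $y_l$ is entire, its monic minimal operator over the algebraic closure is invariant under analytic continuation. Its coefficients are therefore rational, so it is $M_l$. Consequently the $\mathcal G$-orbit of $y_l$ spans all solutions of $M_l$.

For $c\in\mathcal S_l$, the elements $\phi\in\mathcal G$ for which $\iota\phi y_l$ has a nonzero component of grade $c$ thus form a nonempty Zariski-open set. By connectedness, finitely many such sets intersect. We may therefore embed $y_0,\dots,y_{l_*}$ in $\mathcal U$ so that the grades of each $y_l$ are exactly $\mathcal S_l$.

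*Step 3: new grades appear finitely often.* Let $G_l$ be the group generated by $\mathcal S_0\cup\dots\cup\mathcal S_l$. Suppose that $\nu<l\le l_*$ and $c\in\mathcal S_l\setminus G_{l-1}$. The coefficients of $L$ and the right side of (B1) have grades in $G_{l-1}$. The part of $y_l$ with grades in $c+G_{l-1}$ is therefore a nonzero solution of $Ly=0$.

For different $l$, these cosets are disjoint, so the solutions are linearly independent. There are at most $\operatorname{ord}L$ such indices, whatever $l_*$ is. The groups $G_l$ therefore stabilize. ∎

## APPENDIX C: PROOF OF FACT 3

**The background.** At $\delta=0$, we have $\bar u=\theta(s)$, $\bar r=(1-\epsilon)g(\theta(s))$ and $\bar v=\bar h=-\dot\theta(s)=O(\epsilon)$. In the coordinates $(s,x)$,
$$\begin{gathered}\dot\theta=-b\theta+b(1-\epsilon)g(\theta),\\(\partial_x+b')u=b'r,\qquad(\partial_x-\partial_s+a)r=a(1-\epsilon)g(u),\end{gathered}\tag{C1}$$
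with $u=\theta(s)$ and $r=(1-\epsilon)g(\theta(s))$ at $x=0$.

We have $\theta_1=(1-e^{\lambda t})/(n-1)$. By induction, $\theta_j$ is a combination of terms $t^ie^{m\lambda t}$ with $0\le m\le j$, and $i=0$ when $m=j$.

On polynomials in $s$ times $e^{m\lambda s}$, the equations for $(u_j,r_j)$ are linear equations in $x$ with constant coefficients. Their characteristic roots satisfy
$$(\tau+b')(\tau+a-m\lambda)=nab'\tag{C2}$$
and are real. Thus $u_j$ and $r_j$ are combinations of monomials $s^ix^{i'}e^{m\lambda s+\tau x}$, with $0\le m\le j$ and $\tau$ real.

**The response.** Tameness is preserved by multiplication by these monomials and by restriction to $s=0$ or $x=0$. It is also preserved by passing to $\int_0^tf(s,t-s)\,ds$, whose transform is $\tilde f(\Lambda,\Lambda)$.

We prove by induction on $l$ that the coefficients of $\delta\epsilon^l$ in $\theta,v,h,\bar v,\bar h,\bar u,\bar r$ are tame. In the rest of this appendix, these symbols denote those coefficients. We use the kernel method [21].

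Equations (1) and (2) take the form
$$(\partial_x+b')v=b'h,\qquad(\partial_s-\partial_x+a)h=nav+f,$$
where $f$ and $h(0,x)$ are tame by induction. The barred equations have the same form. There the unknown $\bar u$ enters only at lower orders, because $p_B$ and the background $\bar v$ are $O(\epsilon)$.

Transforming and eliminating $\tilde v$ gives
$$\big[(\Lambda+a-\xi)(\xi+b')-nab'\big]\tilde h=na\hat D-(\xi+b')\hat N+\text{algebraic}.\tag{C3}$$
The bracket has a root $\xi_+(\Lambda)=\Lambda+a+O(1/\Lambda)$. We may substitute it, because $1/\xi_+$ is a power series in $1/\Lambda$ without constant term. This gives
$$\hat N=\frac{na}{\xi_++b'}\hat D+\text{algebraic},$$
and likewise with bars.

By (4), $\Lambda\hat\theta=-\hat D-\hat{\bar D}$, and the functions $D+\mu\theta+(a/b)\bar N$ and $\bar D+\lambda\theta+(b/a)N$ are tame. Eliminating the other unknowns leaves a $2\times2$ linear system for $\hat D,\hat{\bar D}$ over the algebraic functions. Its matrix is the identity plus $O(1/\Lambda)$, so its solution is algebraic. Now (C3) and the equation for $v$ show that $v,h,\bar v,\bar h$ are tame.

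Finally, $\bar u$ and $\bar r$ satisfy
$$(\partial_x+a')\bar u=a'\bar r+\text{tame},\qquad(\partial_x-\partial_s+b)\bar r=nb\bar u+\text{tame},$$
with tame data at $x=0$. Let $R(\xi)$ be the transform of $\bar r(0,x)$. Then
$$\big[(\xi-\Lambda+b)(\xi+a')-na'b\big]\tilde{\bar r}=-(\xi+a')R(\xi)+\text{algebraic}.$$
Substituting $\Lambda=\xi+b-na'b/(\xi+a')$ shows that $R$ is algebraic. Hence $\bar r$ and $\bar u$ are tame, which completes the induction. Equations (5) and (7) give the claim for $J_l$ and $Z_l$. ∎

## APPENDIX D: PROOFS FOR SECTION V

### 1. Proof of Fact 6

Projection onto the monomials with $m=0$ preserves products and commutes with derivatives. The projection of $\theta$ solves (C1) and is polynomial in $t$ at each order. Since $\lambda\ne0$, it is constant. By uniqueness, the projections of $u$ and $r$ are constant too.

The smaller root of (C2) increases with $m$ and equals $-\omega$ at $m=1$. By induction, every monomial in $u_j$ satisfies $\tau\ge-m\omega\ge-j\omega$.

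At order $j=1$, the $e^{\lambda s}$ component is unforced, and $\partial_xu=b'(n-1)u\ne0$ at $x=0$. The root $-\omega$ is absent from it only if $b'(n-1)$ solves (C2) with $m=1$. As $b'>0$, this would mean $b'=b$. So $C\ne0$.

For $j\ge2$, the exponent $-j\omega$ is not a characteristic root. The extremal term is forced only by products of earlier extremal terms, and
$$(j\omega-b')(j\omega+j\lambda-a)U_j=ab'[z^j]g(U).$$
The factor on the left exceeds $nab'$. The coefficient $[z^j]g(U)$ equals $nU_j$ plus a nonzero polynomial in $U_1,\dots,U_{j-1}$ with nonnegative coefficients. Hence $U_j>0$. ∎

### 2. Isolating the extremal component

The operator in (9) has two characteristic roots, with $\xi_+\sim\Lambda$ and $\xi_-\to-b'$ as $\Lambda\to\infty$. Choose a left half-plane $\Omega$ on which $\xi_-$ is bounded and holomorphic, with $\operatorname{Re}\xi_->-\omega$.

We claim that for each $l$ there is a polynomial $\Pi_l(\Lambda,\xi)=\prod_i(\xi-\zeta_i(\Lambda))$ with two properties. Its roots $\zeta_i$ are bounded and holomorphic on $\Omega$, with $\operatorname{Re}\zeta_i>-l\omega$. For $\operatorname{Re}\Lambda$ sufficiently negative,
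$$\Pi_l(\Lambda,\partial_x)\big[\hat v_l-C^lX_l(\Lambda)e^{-l\omega x}\big]=0.\tag{D1}$$

For $l=0$, take $\Pi_0=1$. Multiplication by a monomial of $\kappa_j$ replaces an exponent $\zeta(\Lambda)$ by $\zeta(\Lambda-m\lambda)+\tau$, where $\tau\ge-j\omega$. Powers of $s$ and $x$ only raise multiplicities. By induction and Fact 6, the right side of (9) is thus its extremal term plus a remainder annihilated by a polynomial $\Pi'$ of the required kind.

By (10), the bracket in (D1) is annihilated by $\Pi'(\Lambda,\partial_x)(\partial_x-\xi_-)(\partial_x-\xi_+)$. Applying only the first two factors leaves a multiple of $e^{\xi_+x}$. By Fact 3, the exponential type of $\hat v_l$ in $x$ is bounded independently of large $\Lambda$. Since $\xi_+$ is unbounded, this multiple vanishes for large $|\Lambda|$. So we may take $\Pi_l=\Pi'\cdot(\xi-\xi_-)$.

### 3. Proof of Fact 8

Take $l$ so large that $\Omega_l=\{\operatorname{Re}\Lambda<-l\omega\}$ lies in $\Omega$. Note that $\Gamma_l\in\Omega_l$.

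Let $\mathcal R$ consist of the functions that are holomorphic in some left half-plane and continue along every path in $\Omega_l$ avoiding some finite subset of $G$. This is a ring. It is closed under $\partial_\Lambda$ and under $\Lambda\mapsto\Lambda-\lambda$. It contains all functions holomorphic on $\Omega_l$, and all $\hat Z_j$ and $\hat J_j$.

We prove by induction on $j\le l$ that
$$\partial_x^i\hat v_j(\Lambda,0)\in\mathcal R\quad\text{for all }i.\tag{D2}$$
This is clear for $j=0$. Suppose it holds for all $k<j$. By (D1), $\tilde v_k$ is a polynomial in $\xi$ with coefficients in $\mathcal R$, divided by $(\xi+k\omega)\Pi_k(\Lambda,\xi)$.

Let $\phi=s^ix^{i'}e^{m\lambda s+\tau x}$ be a background monomial of order $j-k$. The transform of $\int_0^t(\phi v_k)(s,t-s)\,ds$ is
$$\big[(-\partial_\Lambda)^i(-\partial_\xi)^{i'}\tilde v_k\big](\Lambda-m\lambda,\Lambda-\tau).$$
On $\Omega_l$ we have $\operatorname{Re}(\Lambda-\tau)<-k\omega$, so the denominator does not vanish. This transform therefore belongs to $\mathcal R$. So do the transforms of background terms of order $j$ restricted to $s=0$, whose poles satisfy $\tau\ge-l\omega$.

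Put $I(t)=\int_0^tv\,ds$, with $t$ fixed in the integral. By (5), $J_j$ equals $\psi'(1)I_j$ plus terms of the two kinds just considered. Hence $\hat I_j\in\mathcal R$.

Integrating (8) over $s\in[0,t]$ gives
$$D-\frac{b'}aN=\dot I+b'I-b'\int_0^t\kappa v\,ds-\frac{b'}ah(0,t).$$
It follows that $\hat D_j-(b'/a)\hat N_j\in\mathcal R$. Also $\hat D_j-(b/a)\hat N_j=\hat Z_j\in\mathcal R$. Since $b'\ne b$, both $\hat D_j$ and $\hat N_j$ belong to $\mathcal R$.

Now $\hat v_j(\Lambda,0)=\hat D_j$ and $\partial_x\hat v_j(\Lambda,0)=b'(\hat N_j-\hat D_j)$. Equation (9) supplies the higher derivatives, which proves (D2).

Evaluating (D1) at $x=0$ gives
$$C^l\,\Pi_l(\Lambda,-l\omega)X_l(\Lambda)=\Pi_l(\Lambda,\partial_x)\hat v_l\big|_{x=0}\in\mathcal R.$$
The factor $\Pi_l(\Lambda,-l\omega)$ has no zero on $\Omega_l$, so $X_l\in\mathcal R$. Its pole $\Gamma_l$ must therefore lie in $G$. ∎

## APPENDIX E: PROOF OF FACT 9

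Choose $\gamma>1$ with $b(\gamma-1)<\lambda/2$. Then choose $0<\eta<\lambda/2$ with $(na-\eta)\gamma>na$. We claim that, on $0\le s\le t$,
$$|v_l-v_l^\infty|+|h_l-h_l^\infty|=O(\Phi_l),\qquad\Phi_l=e^{(\mu-\eta)s+l\lambda t}.\tag{E1}$$
The differences vanish for $l=0$. For $l\ge1$, call them $V$ and $H$. By (8) and (12),
$$\partial_tV=b(H-V),\qquad\partial_sH=a(nV-H)+O(\Phi_l),$$
$$\frac d{dt}V(t,t)=(\mu-b)V(t,t)+bH(t,t)+O(\Phi_l),\qquad H(0,t)=O(\Phi_l).$$
Here we used the induction hypothesis and the bounds
$$\kappa_j=O(e^{j\lambda t}),\qquad\kappa_j-\kappa_j^\infty=O(e^{(j\lambda-\eta)t}),\qquad v_j^\infty,h_j^\infty=O(e^{\mu s+j\lambda t}).$$

In integrated form, this linear system has nonnegative kernels, so it obeys a comparison principle. For large $M$, the pair $(M\Phi_l,\gamma M\Phi_l)$ is a supersolution, because
$$l\lambda>b(\gamma-1),\qquad(na-\eta)\gamma>na,\qquad l\lambda-\eta>b(\gamma-1).$$
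Applying the comparison to $\pm(V,H)$ proves (E1).

In particular, $D_l(t)-w_l(0)e^{(\mu+l\lambda)t}=O(e^{(\mu+l\lambda-\eta)t})$. This difference is entire of exponential type. Its Laplace transform is therefore holomorphic outside a compact subset of $\{\operatorname{Re}\Lambda\le\mu+l\lambda-\eta\}$. Contour inversion gives the same bound for all its derivatives, with $\eta/2$ in place of $\eta$.

Consequently, as $T\to\infty$,
$$e^{-\mu T}D(t+T;\epsilon e^{-\lambda T})\longrightarrow v^\infty(t,t),$$
at each order in $\epsilon$ and with all derivatives. Take an autonomous equation for $D$, polynomial in $\epsilon$. The rescaled series satisfy equations with the same finite set of monomials. Normalize their coefficient vectors to length one and pass to a convergent subsequence. The limit is a nonzero equation for $v^\infty(t,t)$. ∎

## APPENDIX F: PROOF OF COROLLARY 2

**Part (ii).** As in Appendix A, the Taylor coefficients are polynomials in the parameters. By the argument with minors in Section IV A, an equation at algebraically independent values gives a nonzero equation over $\mathbb K_0[\gamma,\delta,\epsilon]$ that holds identically.

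Set the components of $\gamma$ to zero one at a time, first removing common powers of each. This gives a nonzero equation for the corresponding curve of our model. Equations for all three curves would contradict Theorem 1(ii).

**Part (i).** On functions of finitely many nodes, one discrete step acts as $1+\beta\mathcal L_\beta$. Here $\mathcal L_\beta$ is polynomial in $\beta$, and $\mathcal L_0=\mathcal L$. For a prevalence sequence $y(k)$, put $\Delta y(k)=[y(k+1)-y(k)]/\beta$. Then $\Delta^my(0)$ is a polynomial in $\beta,\delta,\epsilon$. At $\beta=0$, it equals the $m$th derivative of the continuous-time curve at $t=0$.

Suppose that $y$ satisfies an algebraic recurrence. By the argument with minors, it satisfies one identically in the parameters. Write it as
$$Q(\beta k,y,\Delta y,\dots)=0,$$
with coefficients in $\mathbb K_0[\beta,\delta,\epsilon]$ that are not all divisible by $\beta$. Apply $\Delta^m$ at $k=0$, using
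$$\Delta(fy)=f\Delta y+y\Delta f+\beta\,\Delta f\,\Delta y,$$
and set $\beta=0$. This shows that every derivative of $Q|_{\beta=0}(t,y,\dot y,\dots)$ vanishes at $t=0$. The continuous-time curve is therefore D-algebraic, and by Theorem 1(ii) this cannot happen for all three.

Finally, suppose that a rational map in $m$ variables generates a sequence. Any $m+1$ consecutive terms are fixed rational functions of the current state, so they satisfy an algebraic recurrence. ∎

## REFERENCES

[1] H. Sun, D. Saad, and A. Y. Lokhov, Competition, collaboration, and optimization in multiple interacting spreading processes, arXiv:1905.04416.

[2] E. Volz, SIR dynamics in random networks with heterogeneous connectivity, J. Math. Biol. **56**, 293 (2008).

[3] J. C. Miller, A. C. Slim, and E. M. Volz, Edge-based compartmental modelling for infectious disease spread, J. R. Soc. Interface **9**, 890 (2012).

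[4] B. Karrer and M. E. J. Newman, Message passing approach for general epidemic models, Phys. Rev. E **82**, 016101 (2010).

[5] K. J. Sharkey, I. Z. Kiss, R. R. Wilkinson, and P. L. Simon, Exact equations for SIR epidemics on tree graphs, arXiv:1212.2172.

[6] J. Cocomello and K. Ramanan, Exact description of limiting SIR and SEIR dynamics on locally tree-like graphs, arXiv:2309.08829.

[7] J. C. Miller, Cocirculation of infectious diseases on networks, Phys. Rev. E **87**, 060801 (2013).

[8] V. Marceau et al., Modeling the dynamical interaction between epidemics on overlay networks, arXiv:1103.4059.

[9] P. G. Fennell and J. P. Gleeson, Multistate dynamical processes on networks: Analysis through degree-based approximation frameworks, arXiv:1709.09969.

[10] M. E. J. Newman and C. R. Ferrario, Interacting epidemics and coinfection on contact networks, arXiv:1305.4648.

[11] B. Min and C. Castellano, Message-passing theory for cooperative epidemics, arXiv:1912.01179.

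[12] A. Y. Lokhov, M. Mézard, and L. Zdeborová, Dynamic message-passing equations for models with unidirectional dynamics, Phys. Rev. E **91**, 012811 (2015).

[13] J. Cocomello, M. Davydov, and K. Ramanan, Tractable description of hydrodynamic limits of a class of interacting jump processes on sparse graphs, arXiv:2502.05156.

[14] I. Z. Kiss, E. Kenah, and G. A. Rempała, Necessary and sufficient conditions for exact closures of epidemic equations on configuration model networks, arXiv:2208.07983.

[15] A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z. **8**, 241 (1920).

[16] J. F. Ritt and E. Gourin, An assemblage-theoretic proof of the existence of transcendentally transcendental functions, Bull. Amer. Math. Soc. **33**, 182 (1927).

[17] A. Ganguly and K. Ramanan, Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs, arXiv:2205.01587.

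[18] J. W. S. Cassels, An embedding theorem for fields, Bull. Austral. Math. Soc. **14**, 193 (1976).

[19] J. Denef and L. Lipshitz, Power series solutions of algebraic differential equations, Math. Ann. **267**, 213 (1984).

[20] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations* (Springer, 2003).

[21] M. Bousquet-Mélou and M. Petkovšek, Linear recurrences with constant coefficients: the multivariate case, Discrete Math. **225**, 51 (2000).
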